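# Long-Run Utility of the Estimated Multi-Period Optimal Portfolio: A Sharp Bound Attained by Rolling Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the expected exponential utility of an investor who re-estimates the multi-period optimal portfolio at every reallocation date. Returns are normal, with unknown mean vector and unknown covariance matrix. With known parameters the certainty equivalent grows at the rate $q/2$, where $q$ is the maximal squared Sharpe ratio. We show that no consistent estimator of the weights achieves a rate above an explicit number $\Psi(q)<q/3$. The main result is that the rolling-window Bayes estimates under the diffuse and the conjugate prior attain $\Psi(q)$, for any number of assets and all parameter values, once positions are capped. The same rules have the best possible exponent for a range of shortfall probabilities. Keeping all past observations is strictly worse than forgetting them, although the parameters are constant. For small Sharpe ratios the rolling window earns $2/3$ of the optimal rate, and the expanding window earns at most $(\sqrt5-1)/2$ of it. The overlap of the estimation windows is handled by a new log-determinant inequality for moving averages.

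## 1 Introduction

The portfolio theory of Markowitz (1952) and its dynamic version by Merton (1969) take the distribution of the returns as given. For an exponential utility and discrete time, Bodnar, Parolya and Schmid (2015) obtained the optimal weights in closed form. Bauder, Bodnar, Parolya and Schmid (2020) derived the posterior distribution of these weights under the diffuse and the conjugate prior, computed their Bayes estimates on a rolling window, and proved asymptotic normality. Their results concern one reallocation date at a time. They name the overlap of successive windows as the obstacle to a frequentist description of the whole strategy.

This leaves a basic question open. The estimated weights converge to the optimal ones, but does the investor who trades them obtain nearly the optimal utility? If not, would another estimator do better?

The loss from estimation has been quantified by Kan and Zhou (2007) for one period, by DeMiguel, Martín-Utrera and Nogales (2015) for a sum of one-period criteria, and by Deng, Gao and Wang (2026) for the Sharpe ratio of terminal wealth in high dimension. In these papers the estimation sample is separate from the returns that are traded. Bodnar, Parolya and Thorsén (2021) allow overlapping samples and study the variance of the minimum variance portfolio at each date. For rules that are linear in past returns, the cumulative gain is a Gaussian quadratic form. Grebenkov and Serror (2014) derive its distribution for exponential moving averages, and Ferreira, Silva and Yen (2018) compute means and variances for a rolling mean. That structure is lost when the covariance matrix is estimated as well.

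Two other lines of work are relevant. West (1996) and West and McCracken (1998) showed that estimation error affects the asymptotic variance of out-of-sample averages, and does so differently for rolling and expanding windows. Stutzer (2003) and Eden, Samuelson and Steiner (2026) relate long-horizon expected utility to large deviations. We know of no earlier determination of the long-run utility of the re-estimated portfolio, or of the best value available to consistent estimators.

We find both, and they coincide. The upper bound is a change-of-measure argument in the manner of Bahadur (1960) and Lai and Robbins (1985), and uses only scenarios in which the returns look stationary. Attaining it is the difficult part, because every non-stationary scenario must be shown to be no more harmful. The drift may oscillate against the moving average, or the sample covariance matrix may nearly degenerate just before a loss. For the expanding window, non-stationary scenarios really are worse. For the rolling window we exclude them with Lemmas 2 and 3. Their proofs use the telescoping of log-determinants known from self-normalized processes (Lai and Wei (1982), Abbasi-Yadkori, Pál and Szepesvári (2011)) and the relative entropy method (Dupuis and Ellis (1997)). The new ingredient is a decomposition of the moving-average residual which makes the telescoping work for a sliding window, with constants good enough to lose nothing in the limit.

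Section 2.1 defines the strategies. Section 2.2 contains the upper bound (Theorem 1), its attainment (Theorem 2) and the comparison with the expanding window (Theorem 3). Shortfall probabilities are treated in Section 2.3 (Theorem 4). Section 3 gives numerical values and Section 4 summarizes. All proofs are in the appendix (Section 5).

## 2 Long-run analysis of estimated multi-period portfolios

### 2.1 The optimization problem and the estimated weights

Let $Y_{1-n},\dots,Y_T$ be the excess returns on $k$ assets. They are independent and $\mathcal N_k(\mu,\Sigma)$-distributed, with $\mu\neq0$ and $\Sigma$ positive definite. The first $n$ of them are observed before trading starts. The symbols $\mathbb P$ and $\mathbb E$ refer to this law. We put
$$h^*=\Sigma^{-1}\mu,\qquad q=\mu^\top\Sigma^{-1}\mu .$$

The investor has the utility $-\exp(-\gamma W_T)$, and the risk-free asset has the constant gross return $R_f$. We write the amounts held in the risky assets at time $t$ as $h_t/(\gamma R_f^{T-t-1})$, where $h_t$ is a function of the returns up to time $t$. Then
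$$W_T=R_f^TW_0+\frac{G_T}{\gamma},\qquad G_T=\sum_{t=0}^{T-1}h_t^\top Y_{t+1}.$$
The certainty equivalent of $W_T$ is $R_f^TW_0+Tc_T/\gamma$, where
$$c_T=-\frac1T\log\mathbb E\,e^{-G_T}.$$
With known parameters the optimal strategy is $h_t\equiv h^*$ (Bauder et al. (2020), Proposition 1), and it gives $c_T=q/2$.

For any sequence $(x_i)$, we denote its window mean and window covariance matrix by
$$\bar x_t=\frac1n\sum_{i=t-n+1}^tx_i,\qquad S_t(x)=\overline{xx^\top}_t-\bar x_t\bar x_t^\top .$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

Let $n>k$. The Bayes estimates of $h^*$ in Theorem 3 of Bauder et al. (2020) have the form $\hat V_t^{-1}\hat m_t$. Under the diffuse prior,
$$\hat m_t=\bar Y_t,\qquad \hat V_t=\frac n{n-1}S_t(Y).$$
Under the conjugate prior with fixed hyperparameters $m_0$, $S_0$, $r_0>0$ and $d_0>2k$,
$$\hat m_t=\frac{n\bar Y_t+r_0m_0}{n+r_0},\qquad
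\hat V_t=\frac{nS_t(Y)+S_0+\frac{nr_0}{n+r_0}(\bar Y_t-m_0)(\bar Y_t-m_0)^\top}{n+d_0-k-1}.$$
We use only that $\hat m_t$ and $\hat V_t$ are known at time $t$, that $\hat V_t$ is almost surely positive definite, and that
$$|\hat m_t-\bar Y_t|+\|\hat V_t-S_t(Y)\|\le\frac\kappa n\Big(1+\overline{|Y|^2}_t\Big)\tag{1}$$
for a constant $\kappa$. Both priors satisfy (1), since $|\bar Y_t|^2$ and $\|S_t(Y)\|$ are at most $\overline{|Y|^2}_t$.

Sample portfolio weights are known to have heavy tails (Okhrin and Schmid (2006)). For our criterion this has the following consequence.

**Proposition 1.** *Under the diffuse prior, the strategy $h_t=\hat V_t^{-1}\hat m_t$ has $c_T=-\infty$ for all $n>k$ and $T\ge1$.*

We therefore cap the positions. Let $K$ be a compact convex set with $0\in K\subset\{|h|\le L\}$, where $L\ge1$. The *rolling rule* is
$$h_t=\arg\max_{h\in K}\big\{2h^\top\hat m_t-h^\top\hat V_th\big\}.\tag{2}$$
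It equals the Bayes estimate whenever that estimate lies in $K$. The *expanding rule* is defined in the same way, with $\hat m_t$ and $\hat V_t$ computed from all $n+t$ observations available at time $t$.

### 2.2 The certainty equivalent of consistent rules

In general, a *rule* specifies a strategy for each horizon $T$ and uses $n=o(T)$ initial observations. Let $K$ be a convex set containing $0$, possibly $K=\mathbb R^k$. A rule is *consistent on $K$* if
$$\frac1T\sum_{t=0}^{T-1}|h_t-\Sigma^{-1}\mu|^2\longrightarrow0\quad\text{in probability}$$
under every pair $(\mu,\Sigma)$ with $\Sigma^{-1}\mu\in K$. Define
$$\Psi(q)=\min_{s>0}\Big\{\frac q{2+s}+\frac{s-1-\log s}2\Big\}.\tag{3}$$

**Theorem 1.** *If a rule is consistent on $K$ and $h^*\in K$, then*
$$\limsup_{T\to\infty}c_T\le\Psi(q)<\frac q3 .$$

A consistent rule has $G_T/T\to q$ in probability, just as the optimal strategy does. Nevertheless it loses more than one third of the optimal rate $q/2$. The expected utility is governed by rare histories in which the Sharpe ratio appears lower than it is. On such histories a consistent rule must reduce its position, while the returns remain positive on average.

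The next theorem is the main result.

**Theorem 2.** *Consider the rolling rule (2) under the diffuse prior, the conjugate prior, or any estimates satisfying (1).*

*(a) If $h^*\in K$, then for all $k<n\le T$,*
$$|c_T-\Psi(q)|\le CL^4\Big(n^{-1/6}+\sqrt{n/T}\Big),$$
*where $C$ depends only on $k,\mu,\Sigma$ and $\kappa$. If $K$ is fixed, $n\to\infty$ and $n/T\to0$, the rule is consistent on $K$.*

*(b) Let $K=\{|h|\le L\}$, where $L\to\infty$ and $L^4(n^{-1/6}+\sqrt{n/T})\to0$. Then the rule is consistent on $\mathbb R^k$, and $c_T\to\Psi(q)$ for every $(\mu,\Sigma)$.*

For example, $n=\lfloor\sqrt T\rfloor$ and $L=\log T$ give a single rule that is asymptotically optimal among consistent rules at all parameter values. Neither the prior nor the cap affects the limit.

Since the parameters are constant, discarding old observations looks wasteful. For this criterion it is an advantage. For $s\ge1$, let $p_s>1$ solve $p_s(p_s-1)=1/s$, and put
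$$\Psi_e(q)=\min_{s\ge1}\Big\{\frac q2\big(1-p_s^{-2}\big)+\frac{s-1-\log s}2\Big\}.\tag{4}$$

**Theorem 3.** *Let $K$ be a fixed compact convex set containing $0$ and $h^*$, and let $k<n=o(T)$. Under either prior, the expanding rule satisfies $\limsup_{T\to\infty}c_T\le\Psi_e(q)$. Moreover, for every $q>0$,*
$$\Psi_e(q)<\Psi(q)\qquad\text{and}\qquad\Psi_e(q)\le\frac{\sqrt5-1}2\cdot\frac q2 .$$

An expanding window gives early returns more influence on the later positions than late returns, so a poor start is especially costly. A short rolling window gives almost all returns the same influence.

### 2.3 Shortfall probabilities

The method also describes the lower tail of terminal wealth. For $0<x<q$ let
$$J(x)=\min_{s>0}\frac12\Big\{\big(\sqrt q-\sqrt{sx}\big)^2+s-1-\log s\Big\}.$$

**Theorem 4.** *(a) If a rule is consistent on $K$ and $h^*\in K$, then for $0<x<q$,*
$$\liminf_{T\to\infty}\frac1T\log\mathbb P(G_T\le xT)\ge-J(x).$$
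*(b) The rolling rule of Theorem 2(b) satisfies, for $q/8\le x<q$,*
$$\lim_{T\to\infty}\frac1T\log\mathbb P(G_T\le xT)=-J(x).$$

With known parameters, $G_T\sim\mathcal N(Tq,Tq)$ and the exponent is $(q-x)^2/(2q)$. Taking $s=1$ shows that $J(x)$ is at most $(1+\sqrt{x/q})^{-2}$ times this value. This factor tends to $1/4$ as $x\to q$.

## 3 Numerical illustration

The first-order condition in (3) gives the parametric form
$$q=\frac{(2+s)^2(s-1)}{2s},\qquad\Psi(q)=s-\frac1s-\frac12\log s,\qquad s>1 .$$
Hence $\Psi(q)=q/3-q^2/81+O(q^3)$ as $q\to0$, and $\Psi(q)\sim\sqrt{2q}$ as $q\to\infty$. In very favourable markets the rate is thus only linear in the Sharpe ratio, whereas with known parameters it is quadratic.

The table gives the long-run rate as a fraction of $q/2$, rounded to three decimals. The last column evaluates the expression in (4) at the listed $s$.

| $s$ | $q$ | Rolling window (exact limit) | Expanding window (upper bound) |
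|---|---|---|---|
| $\to1$ | $\to0$ | 0.667 | 0.618 |
| 1.01 | 0.045 | 0.666 | 0.617 |
| 1.1 | 0.437 | 0.656 | 0.608 |
| 2 | 4 | 0.577 | 0.541 |
| 4 | 13.5 | 0.453 | 0.433 |

For weekly data, the second row corresponds to an annual Sharpe ratio of about $1.5$. The figures describe horizons much longer than the window. They are not approximations for the thirteen-week study of Bauder et al. (2020).

## 4 Summary

Consistent estimation of the multi-period optimal weights does not give the optimal exponential utility. The best long-run rate is $\Psi(q)$, which is less than two thirds of the rate under known parameters. The capped rolling-window Bayes estimates attain it, and the expanding-window estimates do not.

Several questions remain open. For the expanding window we prove only an upper bound. Theorem 4(b) does not reach $x=0$, the level relevant to default. We do not claim that the error term in Theorem 2 is sharp, and the number of assets is fixed throughout. Finally, Theorem 1 places no restriction on strategies that do not converge to the optimal weights.

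## 5 Appendix

### 5.1 Proofs of the theorems

Put $N=T+n$. Unless stated otherwise, $t$ runs over $0,\dots,T-1$ and $i$ runs over $1-n,\dots,T$. We write $\mathrm{KL}$ for relative entropy. By Jensen's inequality, for probability measures $\mathbb Q,\mathbb M$ and $F\in L^1(\mathbb Q)$,
$$\mathbb E_{\mathbb Q}F\le \mathrm{KL}(\mathbb Q\|\mathbb M)+\log\mathbb E_{\mathbb M}e^F.\tag{5}$$

For $0\le\beta\le1\le s$, define
$$Q_{\beta,s}=\mathcal N_k\Big(\beta\mu,\ \Sigma+\frac{s-1}q\mu\mu^\top\Big),\qquad D(\beta,s)=\frac{q(1-\beta)^2+s-1-\log s}2 .$$
The true law of one return is $Q_{1,1}$. Let $\ell=\log(dQ_{\beta,s}/dQ_{1,1})$.

For $0<\lambda\le1$, put
$$\psi(\lambda)=\min_{s>0}\Big\{\frac{\lambda q}{2\lambda+s}+\frac{s-1-\log s}2\Big\},$$
so that $\psi(1)=\Psi(q)$. The function being minimized is strictly convex. Its minimizer $s_\lambda$ satisfies
$$1-\frac1{s_\lambda}=\frac{2\lambda q}{(2\lambda+s_\lambda)^2},\tag{6}$$
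and in particular $s_\lambda>1$. Set
$$\beta_\lambda=\frac{s_\lambda}{2\lambda+s_\lambda},\qquad a_\lambda=\frac{h^*}{2\lambda+s_\lambda},\qquad q_\lambda=\frac{qs_\lambda}{(2\lambda+s_\lambda)^2}.$$
Substitution gives $q_\lambda=\beta_\lambda^2q/s_\lambda$ and
$$\psi(\lambda)=\lambda q_\lambda+D(\beta_\lambda,s_\lambda).\tag{7}$$

**Lemma 1.** *(a) Under $Q_{\beta,s}$ the optimal vector is $\beta h^*/s$ and the squared Sharpe ratio is $\beta^2q/s$. Moreover, $\mathrm{KL}(Q_{\beta,s}\|Q_{1,1})=D(\beta,s)$.*

*(b) For $(\beta,s)=(\beta_\lambda,s_\lambda)$,*
$$\ell(y)=\psi(\lambda)-\lambda\Big\{2a_\lambda^\top y-\big(a_\lambda^\top(y-\beta_\lambda\mu)\big)^2\Big\}.$$

*(c) If a rule is consistent on $K$, $h^*\in K$ and $x>\beta^2q/s$, then*
$$\liminf_{T\to\infty}\frac1T\log\mathbb P(G_T\le xT)\ge-D(\beta,s).$$

*Proof.* (a) The covariance matrix of $Q_{\beta,s}$ maps $h^*$ to $s\mu$, which gives the first two claims. Under $Q_{\beta,s}$, the variable $w=h^{*\top}y/\sqrt q$ is $\mathcal N(\beta\sqrt q,s)$. It is independent of $y-w\mu/\sqrt q$, whose law $\mathcal N_k(0,\Sigma-\mu\mu^\top/q)$ does not depend on $(\beta,s)$. Hence
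$$\ell(y)=\frac{(w-\sqrt q)^2}2-\frac{(w-\beta\sqrt q)^2}{2s}-\frac{\log s}2,$$
and its mean under $Q_{\beta,s}$ is $D(\beta,s)$.

(b) Up to an additive constant,
$$\ell(y)=\tfrac12(1-1/s)(w-\beta\sqrt q)^2-(1-\beta)\sqrt q\,w .$$
Now use (6), $1-\beta_\lambda=2\lambda/(2\lambda+s_\lambda)$ and $a_\lambda^\top y=\sqrt q\,w/(2\lambda+s_\lambda)$. This gives the formula up to a constant. The expression in braces has mean $q_\lambda$ under $Q_{\beta_\lambda,s_\lambda}$, so (7) identifies the constant.

(c) The vector $a=\beta h^*/s$ lies in $K$. Under $Q_{\beta,s}^{\otimes N}$, consistency and the Cauchy–Schwarz inequality give $T^{-1}\sum_t(h_t-a)^\top Y_{t+1}\to0$ in probability. Hence $G_T/T\to\beta^2q/s$ in probability. Since $N/T\to1$, for each $\eta>0$ the event
$$A=\Big\{G_T\le xT,\ \sum_i\ell(Y_i)\le T\big(D(\beta,s)+\eta\big)\Big\}$$
satisfies $Q_{\beta,s}^{\otimes N}(A)\to1$. The claim follows from $\mathbb P(A)\ge e^{-T(D(\beta,s)+\eta)}Q_{\beta,s}^{\otimes N}(A)$. ∎

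*Proof of Theorem 1.* We have $\mathbb Ee^{-G_T}\ge e^{-xT}\mathbb P(G_T\le xT)$. Apply Lemma 1(c) with $(\beta_1,s_1)$, let $x\downarrow q_1$, and use (7). The function in (3) equals $q/3$ at $s=1$, and its unique minimizer exceeds $1$. Thus $\Psi(q)<q/3$. ∎

The next lemma is the deterministic inequality behind Theorem 2. Time is scaled so that the window has length one.

**Lemma 2.** *Let $z,\delta:\mathbb R\to\mathbb R^k$ be bounded measurable functions with compact support. Put*
$$\bar\delta(u)=\int_{u-1}^u\delta,\qquad\Gamma(u)=\int_{u-1}^u\delta\delta^\top-\bar\delta(u)\bar\delta(u)^\top,\qquad B(u)=\int_u^{u+1}zz^\top .$$
*Then*
$$\int_{\mathbb R}\big\{z^\top(\delta-\bar\delta)-z^\top\Gamma z\big\}\le\frac12\int_{\mathbb R}|\delta|^2+\frac12\int_{\mathbb R}\log\det(I+2B).$$

*Proof.* For $0\le r\le\frac12$ define
$$e_r(u)=\delta(u)-\int_0^{1/2}\delta(u-x)\,dx-\tfrac12\delta(u-1+r),\qquad A_r(u)=I+4\int_u^{u+r}zz^\top .$$
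Then $\delta-\bar\delta=2\int_0^{1/2}e_r\,dr$. From $z^\top e_r\le z^\top A_r^{-1}z+\frac14e_r^\top A_re_r$ we obtain
$$\int_{\mathbb R}z^\top(\delta-\bar\delta)\le E_1+E_2+E_3,$$
where
$$E_1=2\int_0^{1/2}\!\!\int_{\mathbb R}z^\top A_r^{-1}z\,du\,dr,\qquad E_2=\frac12\int_0^{1/2}\!\!\int_{\mathbb R}|e_r|^2\,du\,dr,$$
$$E_3=2\int_0^{1/2}\!\!\int_0^r\!\!\int_{\mathbb R}\big(z(u+x)^\top e_r(u)\big)^2\,du\,dx\,dr .$$

*The term $E_1$.* Substitute $v=u+r$. For fixed $v$ and almost every $u<v$,
$$\frac{\partial}{\partial u}\log\det\Big(I+4\int_u^vzz^\top\Big)=-4\,z(u)^\top\Big(I+4\int_u^vzz^\top\Big)^{-1}z(u).$$
Hence $E_1=\frac12\int\log\det F(v)\,dv$, where $F(v)=I+4\int_{v-1/2}^vzz^\top$. The matrix $I+2B(u)$ is the average of $F(u+\frac12)$ and $F(u+1)$. Concavity of $\log\det$ therefore gives
$$E_1\le\frac12\int\log\det(I+2B).$$

*The term $E_2$.* The map $\delta\mapsto e_r$ has the Fourier multiplier
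$$\tau_r(\omega)=1-\int_0^{1/2}e^{-\mathrm i\omega x}dx-\tfrac12e^{-\mathrm i\omega(1-r)}.$$
If $r$ is uniform on $[0,\frac12]$, then $\tau_r(\omega)$ has variance at most $\frac14$ and mean $1-\int_0^1e^{-\mathrm i\omega x}dx$. With $\sigma=\sin(\omega/2)/(\omega/2)$, the squared modulus of this mean is
$$f(\omega)=1-2\frac{\sin\omega}\omega+\sigma^2=1+\sigma\big(\sigma-2\cos(\omega/2)\big).$$
The even function $f$ is at most $7/4$, as four cases show.

- On $[0,2\pi/3]$ we have $0\le\sigma\le1\le2\cos(\omega/2)$, so $f\le1$.
- On $[2\pi/3,\pi]$ we have $f\le1+\sigma^2\le1+27/(4\pi^2)<7/4$.
- On $[\pi,4]$ we have $-\sin\omega\le\omega-\pi$, so $f\le3-2\pi/\omega+4/\omega^2\le13/4-\pi/2<7/4$.
- On $[4,\infty)$ we have $f\le1+2/\omega+4/\omega^2\le7/4$.

Thus $2\int_0^{1/2}|\tau_r(\omega)|^2dr\le2$. Plancherel's theorem yields $E_2\le\frac12\int|\delta|^2$.

*The term $E_3$.* Replace $u$ by $u-x$. For fixed $u$, put $\phi(x)=z(u)^\top\delta(u-x)$. Then
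$$z(u)^\top e_r(u-x)=\int_x^{x+1/2}\big(\phi(x)-\phi(y)\big)dy+\tfrac12\big(\phi(x)-\phi(x+1-r)\big).$$
The right-hand side is an average with total weight one. Its square is therefore at most
$$\int_x^{x+1/2}\big(\phi(x)-\phi(y)\big)^2dy+\tfrac12\big(\phi(x)-\phi(x+1-r)\big)^2 .$$
Integrate over $0\le x\le r\le\frac12$ and multiply by $2$. The result is
$$\int_0^{1/2}\Big\{(1-2x)\int_x^{x+1/2}\big(\phi(x)-\phi(y)\big)^2dy+\int_{x+1/2}^1\big(\phi(x)-\phi(y)\big)^2dy\Big\}dx .$$
This is at most
$$\iint_{0<x<y<1}\big(\phi(x)-\phi(y)\big)^2dx\,dy=z(u)^\top\Gamma(u)z(u).$$
Hence $E_3\le\int z^\top\Gamma z$. Adding the three bounds proves the lemma. ∎

We now turn Lemma 2 into an inequality for arbitrary dependent sequences. Write
$$U(z,\xi)=\sum_t\big\{z_t^\top(\xi_{t+1}-\bar\xi_t)-z_t^\top S_t(\xi)z_t\big\}.$$

**Lemma 3.** *Let $n\le T$ and $\Lambda\ge1$. Suppose that under $\mathbb Q$ the law of the $\mathbb R^k$-valued sequence $\xi=(\xi_i)$ has finite relative entropy $H$ with respect to the standard normal law on $\mathbb R^{kN}$, and that $\mathbb E_{\mathbb Q}\sum_i|\xi_i|^2\le\Lambda^2N$. Let $z_t$ be a function of $(\xi_i)_{i\le t}$ with $|z_t|\le\Lambda$. Then*
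$$\mathbb E_{\mathbb Q}U(z,\xi)\le H+C_k\Lambda^4Tn^{-1/6},$$
*where $C_k$ depends only on $k$.*

*Proof.* In this proof $E=\mathbb E_{\mathbb Q}$. We call a quantity *negligible* if its expectation is at most a constant depending on $k$ times $\Lambda^4Nn^{-1/6}$. Note that $N\le2T$.

*Step 1: removing a truncated drift.* Let $M=n^{1/3}$ and
$$\pi_i=E(\xi_i\mid\xi_j,\ j<i),\qquad\delta_i=\pi_i\mathbf 1\{|\pi_i|\le M\},\qquad\varepsilon_i=\xi_i-\delta_i .$$
Then $E|\xi_i|^2=E|\delta_i|^2+E|\varepsilon_i|^2$. The map $\xi\mapsto\varepsilon$ shifts each coordinate by a function of the preceding ones, so it is a bijection that preserves Lebesgue measure. If $H'$ is the relative entropy of the law of $\varepsilon$ with respect to the standard normal law, it follows that
$$H=H'+\frac12E\sum_i\big(|\xi_i|^2-|\varepsilon_i|^2\big)=H'+\frac12E\sum_i|\delta_i|^2 .\tag{8}$$

The $\xi_i-\pi_i$ are martingale differences, and each index lies in at most $n$ windows. Hence $\sum_tE|\overline{(\xi-\pi)}_t|^2\le\Lambda^2N/n$. Also $|\pi_i-\delta_i|\le|\pi_i|^2/M$. Together these give
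$$\sum_iE|\pi_i-\delta_i|\le\Lambda^2Nn^{-1/3},\qquad\sum_tE|\bar\varepsilon_t|\le2\Lambda^2Nn^{-1/3}.\tag{9}$$
The matrices $\delta_i\varepsilon_i^\top=\delta_i(\xi_i-\pi_i)^\top$ are martingale differences too. The same second-moment computation in the Frobenius norm gives
$$\sum_tE\big\|\overline{\delta\varepsilon^\top}_t\big\|\le\Lambda NMn^{-1/2}=\Lambda Nn^{-1/6}.\tag{10}$$

*Step 2: separating drift and noise.* Replace $z_t$ by $z_t\mathbf 1\{|\bar\varepsilon_t|\le1\}$, which is still a function of $(\xi_i)_{i\le t}$. Since $S_t(\xi)$ is positive semidefinite, this lowers $U$ by at most
$$\Lambda\sum_t\mathbf 1\{|\bar\varepsilon_t|>1\}\,|\xi_{t+1}-\bar\xi_t| .$$
We have $\sum_tE|\xi_{t+1}-\bar\xi_t|^2\le4\Lambda^2N$. By (9) and the Markov and Cauchy–Schwarz inequalities, the change is negligible. We may thus assume that $z_t=0$ whenever $|\bar\varepsilon_t|>1$.

Extend $z$ and $\delta$ by zero outside their index ranges, and put $B_i=n^{-1}\sum_{t=i}^{i+n-1}z_tz_t^\top$. Expanding $\xi=\delta+\varepsilon$ gives
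$$U(z,\xi)=U(z,\delta)-\sum_i\varepsilon_i^\top B_i\varepsilon_i+\sum_t\zeta_t,\tag{11}$$
where
$$\zeta_t=z_t^\top\varepsilon_{t+1}-z_t^\top\bar\varepsilon_t+(z_t^\top\bar\varepsilon_t)^2-2z_t^\top\overline{\delta\varepsilon^\top}_tz_t+2(z_t^\top\bar\delta_t)(z_t^\top\bar\varepsilon_t).$$
The sum over $t$ of each of the five terms is negligible.

- The first term has the same mean as $z_t^\top(\pi_{t+1}-\delta_{t+1})$, so (9) applies.
- The second and third terms are together at most $2\Lambda^2|\bar\varepsilon_t|$, so (9) applies again.
- The fourth term is covered by (10).
- The fifth sum has mean at most $2\Lambda^2(\sum_tE|\bar\delta_t|^2)^{1/2}(\sum_tE|\bar\varepsilon_t|)^{1/2}$. Here $\sum_tE|\bar\delta_t|^2\le\Lambda^2N$, and (9) bounds the last factor.

*Step 3: the drift.* Apply Lemma 2 to the step functions $z(u)=z_t$ and $\delta(u)=\delta_{t+1}$ for $t/n\le u<(t+1)/n$, $t\in\mathbb Z$. At $u=t/n$, the functions $\bar\delta$, $\Gamma$ and $B$ equal $\bar\delta_t$, $S_t(\delta)$ and $B_t$. They are Lipschitz with constants $2M$, $5M^2$ and $\Lambda^2$, respectively. On positive semidefinite matrices, $B\mapsto\frac12\log\det(I+2B)$ is $k$-Lipschitz for the operator norm. Multiplying the inequality of Lemma 2 by $n$, we obtain
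$$U(z,\delta)\le\frac12\sum_i|\delta_i|^2+\frac12\sum_i\log\det(I+2B_i)+\frac Nn\big(2\Lambda M+5\Lambda^2M^2+k\Lambda^2\big).\tag{12}$$
The last term is negligible.

*Step 4: the noise.* Put
$$F_B(\varepsilon)=\sum_i\Big\{\frac12\log\det(I+2B_i)-\varepsilon_i^\top B_i\varepsilon_i\Big\}.$$
For a deterministic positive semidefinite sequence $B$, the function $e^{F_B}$ has mean one under the standard normal law. Our sequence is random and depends on the future. However, it varies slowly, since $\|B_{i+1}-B_i\|\le\Lambda^2/n$.

Choose a $\Lambda^2n^{-1/2}$-net of $\{B:0\preceq B\preceq\Lambda^2I\}$ that lies in this set and has at most $(3\sqrt n)^{k^2}$ elements. Split the indices into at most $2N/\sqrt n$ consecutive blocks of length at most $\lceil\sqrt n\rceil$. Let $\mathcal B$ be the set of sequences that take values in the net and are constant on each block. Then
$$\log|\mathcal B|\le2k^2Nn^{-1/2}\log(3\sqrt n).$$
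For every outcome, some $\tilde B\in\mathcal B$ satisfies $\max_i\|B_i-\tilde B_i\|\le2\Lambda^2n^{-1/2}$. Hence
$$F_B(\varepsilon)\le\max_{\tilde B\in\mathcal B}F_{\tilde B}(\varepsilon)+2\Lambda^2n^{-1/2}\Big(kN+\sum_i|\varepsilon_i|^2\Big).$$
By (5), the maximum has mean at most $H'+\log|\mathcal B|$. Therefore $EF_B(\varepsilon)\le H'$ up to negligible terms.

Combining this with (11) and (12) gives $EU(z,\xi)\le\frac12E\sum_i|\delta_i|^2+H'$ up to negligible terms. Identity (8) completes the proof. ∎

We record two properties of (2). Its first-order condition is $(h_t-g)^\top(\hat m_t-\hat V_th_t)\ge0$ for all $g\in K$. Together with (1), it gives
$$(h_t-g)^\top\big(\bar Y_t-S_t(Y)h_t\big)\ge-\rho_t,\qquad\rho_t=\frac{2\kappa L^2}n\Big(1+\overline{|Y|^2}_t\Big).\tag{13}$$
Next, let $V$ be positive definite and let $a=V^{-1}m\in K$. The first-order condition with $g=a$ reads
$$(h_t-a)^\top V(h_t-a)\le(h_t-a)^\top\big\{\hat m_t-m-(\hat V_t-V)h_t\big\}.$$
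Hence
$$|h_t-a|\le\|V^{-1}\|\big(|\hat m_t-m|+L\|\hat V_t-V\|\big).\tag{14}$$
If the returns are independent $\mathcal N_k(m,V)$, then (1) and (14) give, with a constant depending only on $k,m,V,\kappa$,
$$\mathbb E_{m,V}|h_t-a|^2\le CL^2/n .\tag{15}$$

**Lemma 4.** *Let $0<\lambda\le1$, $2a_\lambda\in K$ and $k<n\le T$. Then the rolling rule satisfies*
$$\Big|-\frac1T\log\mathbb Ee^{-\lambda G_T}-\psi(\lambda)\Big|\le CL^4\Big(n^{-1/6}+\sqrt{n/T}\Big),$$
*where $C$ depends only on $k,\mu,\Sigma,\kappa$ and $\lambda$.*

*Proof.* Write $Q_{\beta_\lambda,s_\lambda}=\mathcal N_k(m,V)$, and let $\mathbb P'$ be its $N$-fold product. Put $a=a_\lambda=V^{-1}m\in K$ and $Z=\mathbb Ee^{-\lambda G_T}$. Since $|G_T|\le L\sum_i|Y_i|$, we have $Z<\infty$.

*Upper bound.* By (5) and (15),
$$-\log Z\le\lambda\sum_tm^\top\mathbb E_{\mathbb P'}h_t+ND(\beta_\lambda,s_\lambda)\le\lambda Tq_\lambda+CLTn^{-1/2}+ND(\beta_\lambda,s_\lambda).$$
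The required bound follows from (7).

*Lower bound.* We start from the identity
$$h_t^\top Y_{t+1}=(h_t-a)^\top(Y_{t+1}-\bar Y_t)+a^\top(Y_{t+1}+\bar Y_t)+(h_t-2a)^\top\bar Y_t .$$
By (13) with $g=2a$,
$$(h_t-2a)^\top\bar Y_t\ge(h_t-a)^\top S_t(Y)(h_t-a)-a^\top S_t(Y)a-\rho_t .$$
Put $\xi_i=V^{-1/2}(Y_i-m)$ and $z_t=-V^{1/2}(h_t-a)$. Summing over $t$ gives
$$G_T\ge-U(z,\xi)+\sum_ta^\top(Y_{t+1}+\bar Y_t)-\sum_ta^\top S_t(Y)a-\sum_t\rho_t .$$
In the first sum, $a^\top Y_i$ has weight $2$ if $1\le i\le T-n$. It has a weight in $[0,2]$ for the remaining $2n$ indices, which form a set $\partial$. A variance is at most the second moment about any point, so the second sum is at most $\sum_i(a^\top(Y_i-m))^2$. Lemma 1(b) now gives the pathwise inequality
$$\lambda G_T+\sum_i\ell(Y_i)\ge N\psi(\lambda)-\lambda U(z,\xi)-\lambda\mathcal R,\qquad\mathcal R=\sum_t\rho_t+2|a|\sum_{i\in\partial}|Y_i| .\tag{16}$$

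Define $\mathbb Q$ by $d\mathbb Q/d\mathbb P=e^{-\lambda G_T}/Z$. Fix $\vartheta>0$ with $\mathbb Ee^{2\vartheta|Y_1|^2}<\infty$. We use Jensen's inequality, the bound $L|y|\le\vartheta|y|^2+L^2/(4\vartheta)$, and $-\log Z\le LN\,\mathbb E|Y_1|$. They give
$$\vartheta\,\mathbb E_{\mathbb Q}\sum_i|Y_i|^2\le\log\mathbb E\exp\Big(\vartheta\sum_i|Y_i|^2-\lambda G_T\Big)-\log Z\le CL^2N .$$
Consequently $H=\mathrm{KL}(\mathbb Q\|\mathbb P')$ is finite, and
$$\mathbb E_{\mathbb Q}\mathcal R\le CL^4T/n+CL\sqrt{nT}.$$
Under $\mathbb P'$ the sequence $\xi$ is standard normal, so Lemma 3 applies with this $H$ and with $\Lambda=CL$.

By the definitions of $\mathbb Q$ and $H$,
$$-\log Z=\mathbb E_{\mathbb Q}\Big(\lambda G_T+\sum_i\ell(Y_i)\Big)+H .$$
Inserting (16) and Lemma 3 yields
$$-\log Z\ge N\psi(\lambda)+(1-\lambda)H-CL^4T\Big(n^{-1/6}+\sqrt{n/T}\Big).$$
Since $\psi(\lambda)\ge0$, $H\ge0$ and $\lambda\le1$, the lemma follows. ∎

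*Proof of Theorem 2.* The vector $2a_1=2h^*/(2+s_1)$ lies on the segment from $0$ to $h^*$, and hence in $K$. The estimate in (a) is therefore Lemma 4 with $\lambda=1$. In (b), any given $h^*$ lies in $K$ for large $T$, so (a) applies. In both parts consistency follows from (15). ∎

*Proof of Theorem 3.* Fix $s\ge1$, write $p=p_s$, and let $g(u)=u^{p-1}/p\in[0,1]$ for $0\le u\le1$. The mean of $g$ over $[0,u]$ is $\bar g(u)=u^{p-1}/p^2$. Let $\nu(u)\ge0$ be its variance over that interval. Under a measure $\mathbb P''$, let the returns be independent, with law $Q_{1,1}$ for $i\le0$ and law $Q_{g(i/T),s}$ for $i\ge1$.

Fix $u\in(0,1)$ and put $t=\lfloor uT\rfloor$. By Chebyshev's inequality and (1), applied with window length $n+t$, the expanding estimates satisfy
$$\hat m_t\to\bar g(u)\mu,\qquad\hat V_t\to\Sigma+\frac{s-1+q\nu(u)}q\mu\mu^\top$$
in $\mathbb P''$-probability. The optimal vector for this limiting pair is $\bar g(u)h^*/(s+q\nu(u))$, which lies in $K$. By (14), $h_t$ converges to it in probability. Since $K$ is bounded,
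$$\frac1T\mathbb E_{\mathbb P''}G_T\longrightarrow\int_0^1\frac{q\,g\bar g}{s+q\nu}\le\frac qs\int_0^1g\bar g .$$
Also $\mathrm{KL}(\mathbb P''\|\mathbb P)/T\to\int_0^1D(g(u),s)\,du$. Hence (5) gives
$$\limsup_{T\to\infty}c_T\le q\int_0^1\Big\{\frac{g\bar g}s+\frac{(1-g)^2}2\Big\}+\frac{s-1-\log s}2 .$$
Using $1/s=p(p-1)$, the integral equals
$$\frac{p-1}{p^2(2p-1)}+\frac12-\frac1{p^2}+\frac1{2p^2(2p-1)}=\frac12\Big(1-\frac1{p^2}\Big).$$
Minimizing over $s$ proves the first claim.

Since $p-1=1/(ps)<1/s$, we have $p^2=p+1/s<1+2/s$. Thus $\frac12(1-p^{-2})<1/(2+s)$, and the choice $s=s_1$ gives $\Psi_e(q)<\Psi(q)$. For $s=1$ we have $p=(1+\sqrt5)/2$ and $1-p^{-2}=(\sqrt5-1)/2$, which gives the last claim. ∎

*Proof of Theorem 4.* (a) Let $0<x'<x$. The function minimized in $J(x')$ decreases on $(0,1]$ and increases on $[q/x',\infty)$. It therefore has a minimizer $s\in[1,q/x']$. With $\beta=\sqrt{sx'/q}\le1$ we get $\beta^2q/s=x'$ and $D(\beta,s)=J(x')$. Lemma 1(c) bounds the lower limit by $-J(x')$. Now let $x'\uparrow x$. The claim follows because $J$, an infimum of continuous functions, is upper semicontinuous.

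(b) By strict convexity and (6), $s_\lambda$ is continuous in $\lambda$ and tends to $1$ as $\lambda\to0$. Hence $q_\lambda$ is continuous and tends to $q$. Moreover $q_1\le q/8$, because $(2+s)^2\ge8s$. So $x=q_\lambda$ for some $\lambda\in(0,1]$, and $2a_\lambda\in K$ for large $T$. Markov's inequality, Lemma 4 and (7) give
$$\limsup_{T\to\infty}\frac1T\log\mathbb P(G_T\le xT)\le\lambda q_\lambda-\psi(\lambda)=-D(\beta_\lambda,s_\lambda).$$
Since $\beta_\lambda\sqrt q=\sqrt{s_\lambda x}$, we have $D(\beta_\lambda,s_\lambda)\ge J(x)$. Together with (a), this proves the limit. ∎

### 5.2 The Bayes estimate without a cap

*Proof of Proposition 1.* We construct a return path on which only the last window is degenerate. Choose $y_{T-n},\dots,y_{T-1}$ in the hyperplane where the first coordinate equals $1$, with the first $k$ of these points affinely independent. Going backwards in time, choose each earlier point outside the affine hull of the $k$ points that follow it. Every earlier window then begins with $k+1$ affinely independent points. Finally, let $y_T=-\mathbf e_1$, where $\mathbf e_1$ is the first unit vector.

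On this path the matrices $\hat V_t$ with $t<T-1$ are invertible, so the first $T-1$ summands of $G_T$ are bounded in a neighbourhood of it. The kernel of $\hat V_{T-1}$ is spanned by $\mathbf e_1$, so its adjugate is $\alpha\mathbf e_1\mathbf e_1^\top$ for some $\alpha>0$. Almost everywhere, the last summand of $G_T$ equals
$$\frac{Y_T^\top\operatorname{adj}(\hat V_{T-1})\bar Y_{T-1}}{\det\hat V_{T-1}} .$$
Its numerator is continuous and equals $-\alpha$ on the chosen path.

On a ball of small radius $\eta$ around the path, $0<\det\hat V_{T-1}\le C\eta$ almost everywhere. Hence $G_T\le C-c/\eta$ there, with constants $c,C>0$ that do not depend on $\eta$. The ball has probability at least $c'\eta^{kN}$ for some $c'>0$. Therefore
$$\mathbb Ee^{-G_T}\ge c'\eta^{kN}e^{c/\eta-C},$$
and the right-hand side tends to infinity as $\eta\to0$. ∎
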